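# A Short Proof of the Lower Bounds for Fixed-Basis Approximation of Functions with Few Effective Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-basis approximation is considered for the functions in Barron's class that depend on an unknown set of $d'$ out of $d$ variables. Gnecco's lower bounds on the worst-case error are obtained from one application of Bessel's inequality to a product-type set of frequencies. The proof is self-contained, improves the constants, and does not require $d'$ to divide $d$. A separate argument shows that the resulting estimate is optimal up to an absolute constant, for all values of the parameters. The corresponding bounds in the supnorm and for functional optimization are also derived.

## 1. Introduction

A *fixed-basis* scheme approximates every member of a family of functions from one linear space of dimension at most $n$. A *variable-basis* scheme, such as a one-hidden-layer neural network, may adapt its $n$ computational units to the target. Barron [1] exhibited a family on which sigmoidal networks have error $O(n^{-1/2})$, while every fixed-basis scheme has error $\Omega(n^{-1/d})$. His lower bound tends to zero as the number $d$ of variables grows. Gnecco [2, Proposition 2.4] overcame this weakness by considering functions with only $d'$ effective variables. That result, recalled below as Theorem 2.2, is the main theorem of [2] and the subject of this note.

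The proof in [2] follows Barron's. A lemma on orthogonal systems reduces the problem to counting the multi-indices in a simplex that have at most $d'$ nonzero entries. The count is split into two regimes. It then uses the formula for the number of lattice points in a simplex, a partition of the variables into blocks, a correction for the multi-index shared by the blocks, and an estimate derived from Stirling's formula.

Here all of those counting steps are removed. The frequencies are taken to have *exactly* $s$ nonzero entries, each chosen freely in $\{1,\dots,m\}$, so that their number is simply $\binom ds m^s$. The two parts of Gnecco's theorem are the cases $s=1$ and $s=d'$ of a single inequality.

The ingredients have clear precedents. Testing a subspace against orthogonal sinusoids and averaging their projections is Barron's idea [1, Lemma 6 and Theorem 6]. It is reproved below in one line, in the form used by Hsu et al. [3] and Hsu [4]. Kůrková and Sanguineti [5] developed the method for orthogonal families with of the order of $m^d$ elements of norm about $1/m$. The factor $\binom ds$ occurs in the lower bound for sparse parities discussed in [4], which is a Boolean analogue of the case $m=1$. The contribution of this note is the choice of frequencies that makes the theorem of [2] immediate, together with the proof that this choice loses only an absolute constant.

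Section 2.1 recalls the known results and gives the complete new proof. Section 2.2 treats the supnorm and optimality. Section 3 concerns functional optimization, and Section 4 contains some closing comments.

## 2. Bounds for Fixed- and Variable-Basis Approximation

Let $C>0$, and let $n\ge1$ and $1\le d'\le d$ be integers. For $\omega\in\mathbb R^d$, put
$$a(\omega):=\sup_{x\in[0,1]^d}|\omega\cdot x|.$$
Barron's class $\Gamma_{[0,1]^d,C}$ consists of the real functions that can be written as
$$f(x)=\int_{\mathbb R^d}e^{i\omega\cdot x}\,\widehat F(d\omega),\qquad\text{with}\quad \int_{\mathbb R^d}a(\omega)\,F(d\omega)\le C. \tag{2.1}$$
Here $\widehat F$ is a complex measure and $F$ is its total variation measure. The members of this class that depend on at most $d'$ variables form the set $\Gamma:=\Gamma_{[0,1]^d,d',C}$. For $d'=d$ this is the whole class.

The space $\mathcal L_2$ is taken with respect to the uniform probability measure on $[0,1]^d$. Its norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $V=\operatorname{span}(h_1,\dots,h_n)\subset\mathcal L_2$, let
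$$\operatorname{dist}(f,V):=\inf_{g\in V}\|f-g\|,\qquad E_2(V):=\sup_{f\in\Gamma}\operatorname{dist}(f,V).$$
When the $h_j$ are bounded and measurable, $E_\infty(V)$ is defined in the same way with the supnorm on $[0,1]^d$.

### 2.1. Estimates in the $\mathcal L_2$-Norm

The variable-basis estimate is recalled only for comparison and enters none of the proofs.

**Theorem 2.1** (see [1, Theorem 1]). *Let $\sigma:\mathbb R\to\mathbb R$ be bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Every $f\in\Gamma_{[0,1]^d,C}$ lies within $\mathcal L_2$-distance $2C/\sqrt n$ of a function of the form $c_0+\sum_{k=1}^n c_k\sigma(w_k\cdot x+b_k)$.*

The theorem to be reproved is the following.

**Theorem 2.2** (see [2, Proposition 2.4], where $d$ is a multiple of $d'$). *Let $V=\operatorname{span}(h_1,\dots,h_n)\subset\mathcal L_2$. If $n\le(d+1)/2$, then*
$$E_2(V)\ge\frac{C}{8\pi}. \tag{2.2}$$
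*If $n>(d+1)/2$, then*
$$E_2(V)\ge\left(\frac d{d'}\right)^{1/d'}\frac{C}{16\pi e^{\pi-1}d'}\left(\frac1{2n}\right)^{1/d'}. \tag{2.3}$$

Both inequalities follow from the next proposition.

**Proposition 2.3.** *Let $s\le d'$ and $m$ be positive integers with $\binom ds m^s\ge n$. For every $V=\operatorname{span}(h_1,\dots,h_n)\subset\mathcal L_2$, there is $f\in\Gamma$ such that*
$$\operatorname{dist}(f,V)\ge\frac{C}{4\pi sm}. \tag{2.4}$$

*Proof.* There are $\binom ds m^s$ vectors $l\in\{0,1,\dots,m\}^d$ with exactly $s$ nonzero entries. Choose $n$ of them. They are nonzero and no two are equal or opposite, so the functions
$$\sqrt2\cos(2\pi l\cdot x),\qquad \sqrt2\sin(2\pi l\cdot x)$$
form an orthonormal system $\varphi_1,\dots,\varphi_{2n}$.

Let $(u_j)$ be an orthonormal basis of $V$. Bessel's inequality, applied to each $u_j$, gives
$$\sum_{k=1}^{2n}\operatorname{dist}(\varphi_k,V)^2=2n-\sum_j\sum_{k=1}^{2n}\langle u_j,\varphi_k\rangle^2\ge 2n-\dim V\ge n.$$
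Hence $\operatorname{dist}(\varphi_k,V)\ge1/\sqrt2$ for some $k$, and $f:=C\varphi_k/(2\sqrt2\,\pi sm)$ satisfies (2.4).

This $f$ depends on $s\le d'$ variables. It is a sinusoid of amplitude $C/(2\pi sm)$, so its measure $F$ has that total mass and is carried by two points $\pm2\pi l$. Since $a(\pm2\pi l)\le2\pi sm$, condition (2.1) holds, and $f\in\Gamma$. $\square$

*Proof of Theorem 2.2.* If $n\le(d+1)/2$, then $n\le d$, and the choice $s=m=1$ gives $E_2(V)\ge C/(4\pi)$.

If $n>(d+1)/2$, then $t:=(2nd'/d)^{1/d'}>1$. Take $s=d'$ and $m=\lceil t\rceil\le2t$. Since $\binom d{d'}=\frac d{d'}\binom{d-1}{d'-1}\ge\frac d{d'}$, one has $\binom d{d'}m^{d'}\ge 2n$. Therefore
$$E_2(V)\ge\frac{C}{8\pi d't}=\left(\frac d{d'}\right)^{1/d'}\frac{C}{8\pi d'}\left(\frac1{2n}\right)^{1/d'},$$
which implies (2.3). $\square$

The proof of the main theorem is now complete. It improves (2.2) by the factor $2$ and (2.3) by the factor $2e^{\pi-1}\approx17$, and it uses no divisibility assumption.

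*Remark 2.4.* Keeping the binomial coefficient improves the dependence on $d$ as well. For $n\ge\binom d{d'}$, take $s=d'$ and $m=\big\lceil (n/\binom d{d'})^{1/d'}\big\rceil$. Then
$$E_2(V)\ge\binom d{d'}^{1/d'}\frac{C}{8\pi d'}\,n^{-1/d'}\ge\frac d{d'}\cdot\frac{C}{8\pi d'}\,n^{-1/d'}. \tag{2.5}$$
In this range the factor $(d/d')^{1/d'}$ of (2.3) is thus replaced by $d/d'$. For $d'=d$, one obtains $E_2(V)\ge Cn^{-1/d}/(8\pi d)$ for every $n\ge1$, which contains Barron's lower bound [1, Theorem 6].

*Remark 2.5.* Let $0<\varepsilon<C/(4\pi d')$, and let $m$ be the largest integer strictly below $C/(4\pi d'\varepsilon)$. Then $m\ge C/(8\pi d'\varepsilon)$. By Proposition 2.3 with $s=d'$, a fixed-basis scheme with $E_2(V)\le\varepsilon$ needs *more than*
$$\binom d{d'}\left(\frac{C}{8\pi d'\varepsilon}\right)^{d'}$$
basis functions. By Theorem 2.1, $\lceil 4C^2/\varepsilon^2\rceil$ sigmoidal units suffice for the same accuracy.

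### 2.2. Estimates in the Supnorm

The supnorm dominates the $\mathcal L_2$-norm, so $E_\infty(V)\ge E_2(V)$. Thus (2.2), (2.3), and (2.5) hold for $E_\infty(V)$, which proves all parts of [2, Proposition 2.8].

It is natural to ask whether anything is lost by using such a simple set of frequencies. The best choice of $s$ and $m$ in Proposition 2.3 gives $E_2(V)\ge C/(4\pi\rho)$, where
$$\rho:=\min\left\{sm:\ s,m\in\mathbb Z^+,\ s\le d',\ \binom ds m^s\ge n\right\}. \tag{2.6}$$
The next result, which is not needed for Theorem 2.2, shows that polynomials attain this order even in the supnorm.

**Proposition 2.6.** *For all $n$, $d$, and $d'$, there is a space $W$ of polynomials with $\dim W\le n$ and $E_\infty(W)\le20C/\rho$. Consequently,*
$$\frac{C}{4\pi\rho}\le\inf_{\dim V\le n}E_2(V)\le\inf_{\dim V\le n}E_\infty(V)\le\frac{20C}{\rho}. \tag{2.7}$$

*Proof.* Put $q:=\lfloor\rho/7\rfloor$ and $r:=q+1$. Let $W$ be spanned by the monomials of degree at most $q$ that involve at most $d'$ variables. The inequality $j!\ge(j/e)^j$, which follows from the series for $e^j$, will be used twice.

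We first bound the dimension. For $1\le j\le\min\{d',q\}$, there are $\binom dj\binom qj$ such monomials in exactly $j$ variables. Indeed, once the variables are chosen, the partial sums of the exponents form an arbitrary $j$-element subset of $\{1,\dots,q\}$. Let $m_j:=\lceil6q/j\rceil$. Then $jm_j<6q+j\le7q\le\rho$, so (2.6) forces $\binom dj m_j^j\le n-1$. Moreover, $\binom qj\le(eq/j)^j\le(m_j/2)^j$. Including the constant monomial, we get
$$\dim W\le1+(n-1)\sum_{j\ge1}2^{-j}=n.$$

We now bound the error. Let $f\in\Gamma$ be represented as in (2.1), and define
$$T(u):=\sum_{j=0}^{q}\frac{(iu)^j}{j!},\qquad A:=\{\omega:\ e\,a(\omega)\le r\},\qquad p(x):=\operatorname{Re}\int_A T(\omega\cdot x)\,\widehat F(d\omega).$$
The set $A$ is bounded, so $p$ is a well-defined polynomial of degree at most $q$. For $x\in[0,1]^d$ and $\omega\in A$, Taylor's formula gives
$$\left|e^{i\omega\cdot x}-T(\omega\cdot x)\right|\le\frac{a(\omega)^r}{r!}\le\left(\frac{e\,a(\omega)}r\right)^r\le\frac{e\,a(\omega)}r.$$
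For $\omega\notin A$, one has $|e^{i\omega\cdot x}|=1<e\,a(\omega)/r$. Integration with respect to $F$ yields
$$\sup_{x\in[0,1]^d}|f(x)-p(x)|\le\frac{eC}r\le\frac{7eC}\rho\le\frac{20C}\rho. \tag{2.8}$$
Finally, set to zero the variables on which $f$ does not depend. This leaves $f$ unchanged, preserves (2.8), and turns $p$ into an element of $W$. The first inequality in (2.7) is Proposition 2.3. $\square$

## 3. Application to Functional Optimization

For $c>0$, a functional $\Phi$ on $\mathcal L_2$ is *uniformly convex with modulus $ct^2/2$* if, for all $g,h\in\mathcal L_2$ and $\lambda\in[0,1]$,
$$\Phi(\lambda h+(1-\lambda)g)\le\lambda\Phi(h)+(1-\lambda)\Phi(g)-\lambda(1-\lambda)\frac c2\|h-g\|^2. \tag{3.1}$$
The lower bounds of [2, Proposition 3.2] for such functionals carry a factor $\chi<1$, which comes from passing from a supremum to an individual function. Proposition 2.3 supplies the function directly, so that factor is unnecessary.

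**Proposition 3.1.** *Let $c>0$, and let $s$, $m$, and $V$ be as in Proposition 2.3. There is a functional $\Phi$ on $\mathcal L_2$, uniformly convex with modulus $ct^2/2$ and Lipschitz continuous on bounded sets, whose unique minimizer $f^\circ$ lies in $\Gamma$ and satisfies*
$$\inf_{g\in V}\|f^\circ-g\|\ge\frac C{4\pi sm},\qquad \inf_{g\in V}|\Phi(g)-\Phi(f^\circ)|\ge\frac c2\left(\frac C{4\pi sm}\right)^2. \tag{3.2}$$

*Proof.* Let $f^\circ$ be the function given by Proposition 2.3, and put $\Phi(g):=\frac c2\|g-f^\circ\|^2$. This functional is Lipschitz continuous on bounded sets, and expanding the squares shows that (3.1) holds with equality. Both estimates in (3.2) follow from (2.4). $\square$

The choices of $s$ and $m$ made in the proof of Theorem 2.2 and in Remark 2.4 now give the inequalities (3.24)–(3.29) of [2] with $\chi=1$.

## 4. Discussion

The fixed-basis lower bounds of [2] rest on three elementary facts: the product rule for counting, the orthogonality of sines and cosines, and Bessel's inequality. There is no need to estimate the number of sparse lattice points in a simplex. By Proposition 2.6, neither a finer count nor any other method can improve the optimized bound $C/(4\pi\rho)$ by more than an absolute constant.

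The variable-basis side of the comparison has not been altered. In [2] it is deduced from Barron's upper bounds for sigmoidal networks, and it can be combined with the estimates above as it stands.
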